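# Streaming Linear Regression Beyond Quadratic Memory: The Sharp Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noiseless Gaussian samples a one-pass learner needs to find a $d$-dimensional linear predictor to accuracy $2^{-L}$ while keeping only $M$ bits. Existing lower bounds lose constant factors, so they cannot identify the best use of memory. We show that the sample complexity is
$$(1+o(1))\,\frac{d^3L}{6M}+O(d)\qquad\text{whenever } M\gg d^2\log L+dL .$$
The lower bound allows unlimited computation and any constant success probability, and it extends to non-Gaussian features. Its proof charges each piece of the learner's progress to a separate piece of the recent data matrix. We match it with an algorithm that knows different directions to different precisions. This algorithm needs a third fewer samples than restarted Gaussian elimination with the same memory.

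## 1 Introduction

In streaming and continual learning, data are seen once and then discarded. Whatever the learner wants to retain must fit in its memory. A basic question is how much additional data can compensate for a smaller memory.

Noiseless linear regression is the standard test case (Sharan et al., 2019). To obtain $L$ correct bits in dimension $d$, Gaussian elimination reads $d$ samples and stores on the order of $d^2L$ bits. The Kaczmarz method stores only its current predictor, but reads on the order of $dL$ samples (Strohmer and Vershynin, 2009). OpenAI (2026a) recently proved that the latter order is optimal for all learners with $O(d^2)$ bits.

Larger budgets allow a real tradeoff. The learner can solve the problem to $R$ bits, subtract the solution from future labels, and restart. Each round uses $d$ samples. Storing these samples takes about $d^2R$ bits. Keeping them in echelon form is cheaper, since after $t$ samples only $t(d-t)\le d^2/4$ coefficients are nontrivial. Counting stored digits gives the first two rows below.

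| Method | Samples, to leading order |
|---|---|
| Store, solve and restart | $d^3L/M$ |
| Restarted Gaussian elimination | $d^3L/(4M)$ |
| **Optimal learner (this paper)** | $\mathbf{d^3L/(6M)}$ |

Known lower bounds do not separate these rows. They also leave open whether a nonlinear summary of the data, such as a hash, could do much better than linear algebra. We settle both questions, with the following contributions:

- **A sharp lower bound.** Every learner needs $(1-o(1))\,d^3L/(6M)-3d$ samples.
  - The constant does not depend on the success probability.
  - The features need only a bounded density and a second moment.
  - The bound also covers continual learners that process small tasks with unlimited working memory.
- **A matching algorithm.** For Gaussian features, a *staircase learner* attains the bound. It pays for the average size of an echelon form, $d^2/6$, instead of the peak size, $d^2/4$.

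## 2 Setting: Streaming Regression with Bounded Memory

**Data model.** An unknown teacher $w$ lies in the unit ball $\mathbb B\subset\mathbb R^d$. The learner receives $(x_i,y_i)$ for $i=1,\dots,n$, where $y_i=x_i^\top w$. The features are independent, and their laws do not depend on $w$. We call them *$\kappa$-regular*, for $\kappa\ge1$, if each has a density bounded by $1$ and $\mathbb E\|x_i\|^2\le\kappa d$. Standard Gaussian features and uniform features on $[-1,1]^d$ are $1$-regular.

**Studied learners.** An *$M$-bit learner* has a state in $\{0,1\}^M$. The next state is any measurable function of the current state, the current sample, the time, and a random seed independent of the data. The output $\hat w$ is a function of the final state and the seed.

**Performance metric.** Let $\epsilon=2^{-L}$ with $L\ge2$. A learner *succeeds with probability $p$* if $\mathbb P(\|\hat w-w\|\le\epsilon)\ge p$ for every $w\in\mathbb B$. We write $n^\star$ for the least $n$ at which some $M$-bit learner does so with standard Gaussian features.

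**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms, $A^+$ for the pseudoinverse, and $h$ for differential entropy in nats. The letter $C$ denotes absolute constants that may change between occurrences.

**Asymptotic regime.** We fix $p\in(0,1)$ and $\kappa$. We let $d\to\infty$, with $M$ and $L$ depending on $d$ so that
$$\frac{M}{d^2\log L+dL}\longrightarrow\infty. \tag{1}$$
About $dL$ bits are needed just to hold the answer. The main text gives asymptotic statements, and the appendices give the full statements and proofs.

## 3 Lower Bound Analysis

### 3.1 Where the Constant Comes From

The following heuristic is not part of the proof. Suppose the learner's knowledge is an ellipsoid with semiaxes $2^{-\ell_1}\ge\dots\ge2^{-\ell_d}$. Describing its orientation takes about
$$\sum_{i<j}(\ell_j-\ell_i)=\sum_{k=1}^{d-1}k(d-k)(\ell_{k+1}-\ell_k)$$
bits. A new sample cuts the ellipsoid with a hyperplane. By interlacing, this raises $\ell_k$ at most to $\ell_{k+1}$.

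The sum $\sum_k k(d-k)\ell_k$ therefore grows by at most $M$ per sample. It starts at zero and must reach about $d^3L/6$.

### 3.2 Nonlinear Summaries Do Not Help

A general state need not describe an ellipsoid. A hash of an accurate estimate is short, yet a few more samples can turn it back into that estimate. So the progress of a single step is not bounded by the memory. Our first result shows that the heuristic nevertheless gives the correct total.

**Simplified Theorem 1 (No learner beats the constant 1/6).** *Under (1), every $M$-bit learner that succeeds with probability $p$ on $\kappa$-regular features uses*
$$n\ge(1-o(1))\frac{d^3L}{6M}-3d$$
*samples.*

**Proof idea.** Split the stream into blocks of $r$ samples. Let $g_m(t)$ be the entropy left in $w$ given the state after block $t$ and $m$ *fresh* blocks of exact measurements. If we reveal the last $m$ *used* blocks instead, the state adds nothing to the state from $m$ blocks earlier.

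We pass between these two situations by exchanging one block at a time. Each exchange is paid for by the information that the state holds about one $r\times r$ piece of the data matrix. The pieces are disjoint, so all exchanges together cost the memory only once:
$$r\sum_m\big[g_m(t-m)-g_m(t)\big]\le M\ln2+\text{lower-order terms}.$$
Summing over $t$ counts the total decrease of $g_m$ exactly $m$ times. That decrease is about $(d-mr)L\ln 2$, which produces the constant $1/6$.

**Continual learners.** The proof restricts memory only between blocks. It therefore also applies when samples arrive in equal tasks of size $o(M/(dL))$ and each task is processed with unlimited memory.

## 4 Upper Bound Analysis

### 4.1 The Staircase Learner

Restarted elimination leaves most of its memory unused at the start and end of each round. We avoid this by keeping an uncertainty ellipsoid of fixed shape, whose semiaxes form a staircase with $T$ steps. Each batch removes the $b$ widest directions and returns them as the narrowest.

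Fix an integer $T\ge2$ and set
$$b=\lceil d/T\rceil,\quad b'=b+\lceil b/T\rceil,\quad R=\Big\lfloor\frac{6M}{(T+16)d^2}\Big\rfloor,\quad q=2^R,\quad\tau=q^{-T}.$$
Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_i=q^{-\lfloor(i-1)/b\rfloor}$. Lemma 7 provides a small codebook $\mathcal N$ of orthogonal matrices in which every orthogonal $U'$ has a *codeword* $U$ with $U'D\mathbb B\subset2UD\mathbb B$. The learner maintains the invariant $w-c\in\rho\,UD\mathbb B$.

> **Algorithm 1: Staircase Learner**
>
> **Initialize** $c=0$, $\rho=q^T$, and any $U\in\mathcal N$.
>
> **While** $\rho>\epsilon$:
> 1. Read $b'$ samples. Store their features, rounded to the nearest multiples of $\tau$, as $\tilde X$. Store the residuals $y_i-x_i^\top c$, rounded to multiples of $\tau\rho$, as $\tilde y$.
> 2. Choose $v\in\arg\min\{\|\tilde y-\tilde Xv\|:v\in\rho\,UD\mathbb B\}$.
> 3. Write $U=[U_1,U_2]$, where $U_1$ has $b$ columns. Form $W=[\,U_2-U_1(\tilde XU_1)^+\tilde XU_2,\ U_1\,]$.
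> 4. Replace $U$ by the codeword of the ordered left singular basis of $WD$.
> 5. Replace $c$ by $c+v$, rounded to $(\epsilon\tau/\sqrt d)\mathbb Z^d$. Replace $\rho$ by $C_0T^3\rho/q$.
>
> **Output** $c$.

Here $C_0$ is an absolute constant fixed in Appendix B.

### 4.2 The Staircase Learner Is Optimal

**Simplified Theorem 2 (The constant 1/6 is attained).** *Under (1), let $T\to\infty$ sufficiently slowly. On standard Gaussian features, Algorithm 1 is an $M$-bit learner that succeeds with probability $1-o(1)$ using $(1+o(1))\big(d^3L/(6M)+d\big)$ samples.*

**Corollary 3 (The sharp tradeoff).** *Under (1), for every fixed $p\in(0,1)$,*
$$n^\star=(1+o(1))\frac{d^3L}{6M}+O(d).$$

The first term dominates whenever $M=o(d^2L)$. For example, at polynomial accuracy $\epsilon=d^{-\Theta(1)}$, this determines $n^\star$ asymptotically throughout $d^2\log\log d\ll M\ll d^2\log d$.

## 5 Related Work & Discussion

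**Memory–sample lower bounds.** Steinhardt and Duchi (2015) proved such bounds for sparse regression, and Raz (2016) for parities. Sharan et al. (2019) treated dense Gaussian regression with exponentially small noise. They showed that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples in a range of small $\epsilon$. Dagan et al. (2019) proved quadratic space bounds for related linear prediction problems.

**Closest work.** For teachers on the sphere, OpenAI (2026a) proved that $Ad^2$ bits force $\Omega_A(dL)$ samples. OpenAI (2026b) bound the information gained from a block of $\Theta(d)$ samples by $O(M/d+d)$, up to a logarithmic term. Iterating their bound gives the order $d^3L/M$, but not its constant.

Our proof uses three ideas from OpenAI (2026b,c):

- measuring progress given an independent projection;
- drawing posterior replicas that share a block's labels, which brings in the determinant of their differences;
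- replacing used rows with fresh ones.

Their block bound charges one comparison to the whole memory. Our new step is to charge an entire triangular array of comparisons to disjoint pieces of the data. This loses nothing at leading order.

**Geometric tools.** Lemma 4 is an entropy form of the random simplex inequality of Busemann (1953). Lemma 5 adapts the energy argument behind the projection theorem of Kaufman (1968). Tracking an uncertainty ellipsoid goes back to Schweppe (1968). Our algorithm adds the staircase shape and a nearly minimal encoding.

**Memory in continual learning.** Sequentially fitting realizable regression tasks is a block Kaczmarz method (Evron et al., 2022). Li et al. (2025) study how the size of a quadratic regularizer trades off against risk. Step 2 of Algorithm 1 is a quadratically constrained least-squares update, so in our regime no other summary of the past does better at leading order.

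**Open directions.** We do not determine the leading constant for $M=O(d^2\log L)$, for $M=\Theta(dL)$, or for $M=\Theta(d^2L)$. Our upper bound covers only Gaussian features, and our codebook is not computationally efficient.

# Supplementary Materials: Proofs

## A Proofs for Section 3

### A.1 Auxiliary Lemmas

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. We use the standard estimates
$$\omega_k\le(2\pi e/k)^{k/2},\qquad \ln k-1.3\le\mathbb E\ln\chi_k^2\le\ln k. \tag{2}$$
For an $r\times k$ standard Gaussian matrix $G$ with $r\le k$, Gram–Schmidt shows that $\det(GG^\top)$ is a product of independent $\chi^2_k,\dots,\chi^2_{k-r+1}$ variables.

Throughout this appendix, $w$ is a random vector with $\|w\|\le\sqrt d$. Let $\mathcal G$ be a $\sigma$-field and $A$ a $\mathcal G$-measurable matrix of full row rank. Write $\Pi_Aw$ for the projection of $w$ onto the row space of $A$, in orthonormal coordinates, and define
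$$h(\mathcal G;A)=h(w\mid\mathcal G)-h(\Pi_Aw\mid\mathcal G).$$
This is the entropy of $w$ given $(\mathcal G,Aw)$, relative to Lebesgue measure on the flat $\{v:Av=Aw\}$. It does not increase when $\sigma(\mathcal G,Aw)$ grows.

By (2), every orthogonal projection of $w$ has conditional entropy at most $2d$. Hence, if $A'$ consists of additional rows,
$$h(w\mid\mathcal G)-2d\le h(\mathcal G;A)\le2d,\qquad h(\mathcal G;A)-h(\mathcal G;A,A')\le2d. \tag{3}$$

**Lemma 4 (Entropy forces volume).** *Let $\xi_0,\dots,\xi_r\in\mathbb R^r$ be i.i.d. and bounded, with finite entropy. Then*
$$\mathbb E\ln|\det[\xi_1-\xi_0,\dots,\xi_r-\xi_0]|\ge h(\xi_0)+\tfrac r2\ln r-Cr.$$

*Proof.* We use the random simplex inequality in the following form (Paouris and Pivovarov, 2017). Let $Z_1,\dots,Z_k$ be independent and uniform on a Borel set of volume one in $\mathbb R^k$. For every $s$, the probability $\mathbb P(|\det[Z_1,\dots,Z_k]|>s)$ is smallest when the set is a centered ball.

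That ball has radius at least $\sqrt{k/(2\pi e)}$. Representing the directions by normalized Gaussians and using (2) gives $\mathbb E\ln|\det|\ge\frac k2\ln k-Ck$ for the ball, and hence for every such set.

Let $f$ be the density of $\xi_0$, and let $k=r+1$. The set
$$\{s(1,v):v\in\mathbb R^r,\ s>0,\ s^k<kf(v)\}$$
has volume one. A uniform point in it has $v\sim f$ and $s^k=kf(v)\beta$, where $\beta$ is independent and uniform on $(0,1)$. For $k$ independent such points, the expected log absolute determinant equals the left side of the claim plus $\ln k-h(\xi_0)-1$. Rearranging proves the lemma. ∎

**Lemma 5 (Fresh rows are nearly the most informative).** *Suppose $h(w\mid\mathcal G)\ge-h_0$ with $h_0\ge0$. Let $A$ be $\mathcal G$-measurable with $m$ linearly independent rows, where $1\le m\le d-2$. Let $B'$ be an $m\times d$ standard Gaussian matrix independent of $(w,\mathcal G)$. Then*
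$$h(\mathcal G,B';B')\le h(\mathcal G;A)+C\big(d+\ln(2+h_0)\big).$$

*Proof.* Put $k=d-m$, $E=\ker B'$ and $g=h(\mathcal G,B';B')$. Let $w'$ be a conditionally independent copy of $w$ given $(\mathcal G,B',B'w)$, and let $u=w'-w\in E$. Given $(w,\mathcal G)$, the subspace $E$ is uniform. Given also $E$, the vector $u$ has conditional entropy $g$ on $E$.

Compare $u$ with the density proportional to $1/\|u\|$ on the ball of radius $2\sqrt d$ in $E$. Gibbs' inequality and (3) give
$$\mathbb E\ln\big(2\sqrt d/\|u\|\big)\le Cd-g\le Cd+h_0.$$
So the nonnegative integer $\nu=\lfloor\ln(2\sqrt d/\|u\|)\rfloor$ has Shannon entropy $H(\nu)\le1+\ln(1+Cd+h_0)$.

Consider the measure on pairs $(E,u)$ under which $E$ is uniform and $u$ is Lebesgue on $E$. In polar coordinates, its $u$-marginal is $\frac{k\omega_k}{d\omega_d}\|u\|^{-m}du$. Its conditional measure given $u$ is a probability, and entropy relative to a probability is nonpositive. Therefore
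$$g\le h(u\mid w,\mathcal G)-m\,\mathbb E\ln\|u\|+\ln(\omega_k/\omega_d).$$

Since $w'$ and $w$ have the same law given $\mathcal G$,
$$h(u\mid w,\mathcal G)\le h(\Pi_Au\mid\mathcal G)+h(\mathcal G;A).$$
Moreover, $\|\Pi_Au\|\le2\sqrt d\,e^{-\nu}\le e\|u\|$, so
$$h(\Pi_Au\mid\mathcal G)\le H(\nu)+\ln\omega_m+m+m\,\mathbb E\ln\|u\|.$$
Combine these three inequalities. The terms $\mathbb E\ln\|u\|$ cancel. Finally, $\omega_m\omega_k\le2^{d/2}\omega_d$, because a product of two unit balls lies in a ball of radius $\sqrt2$. ∎

**Lemma 6 (Exchange inequality).** *Let $v=(\xi,\zeta,z)$ be bounded, with $\xi,\zeta\in\mathbb R^r$. Let $\mathcal G\subset\mathcal H$ be $\sigma$-fields. Suppose that the $r\times r$ matrix $\Theta$ and the vector $\zeta+\Theta\xi$ are $\mathcal H$-measurable, and that the entropies below exceed $-\infty$. Then*
$$h(\Theta\mid v,\mathcal G)+r\,h(\xi,z\mid\mathcal H)+r\,h(\xi\mid\mathcal H)+\tfrac{r^2}2\ln r\le r\,h(v\mid\mathcal G)+Cr^2.$$

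*Proof.* Draw $v_a=(\xi_a,\zeta_a,z_a)$, $a=1,\dots,r$, so that $v,v_1,\dots,v_r$ are i.i.d. given $\mathcal H$. Let $\Xi=[\xi_1-\xi,\dots,\xi_r-\xi]$. All copies share the value of $\zeta+\Theta\xi$, so
$$[\zeta_1-\zeta,\dots,\zeta_r-\zeta]=-\Theta\,\Xi.$$
For fixed $v$ and $(\xi_a,z_a)_a$, this change of variables from $\Theta$ to $(\zeta_a)_a$ has Jacobian $|\det\Xi|^r$. Hence
$$\begin{aligned}
r\,h(v\mid\mathcal G)&\ge h(v_1,\dots,v_r\mid v,\mathcal G)\\
&=h\big(\Theta,(\xi_a,z_a)_a\mid v,\mathcal G\big)+r\,\mathbb E\ln|\det\Xi|\\
&\ge h(\Theta\mid v,\mathcal G)+r\,h(\xi,z\mid\mathcal H)+r\,\mathbb E\ln|\det\Xi|.
\end{aligned}$$
The first line is subadditivity. The last line uses the chain rule and then conditions the copies further on $\mathcal H$. Now apply Lemma 4 conditionally on $\mathcal H$. ∎

### A.2 Proof of Theorem 1

**Full Theorem 1.** *Let $0<\eta\le1/6$, and let $r$ be an integer with $1\le r\le\eta d$. Suppose a learner succeeds with probability $p$ from $n$ samples with $\kappa$-regular features. Suppose it keeps at most $M\ge2$ bits after every $r$-th sample and at the end. With $\Lambda=\ln\frac{2\kappa d}{pr}$,*
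$$(n+3d)\Big(M+\frac{rdL}{\eta}+Cd^2\Lambda+Cd\ln M\Big)\ge(1-6\eta)\frac{d^3L}{6}.$$

*Proof.* **Step 1: Setup.** Rescale the problem so that $w$ is uniform on the ball of radius $\sqrt d$, and success means $\|\hat w-w\|\le\epsilon\sqrt d$. This ball has volume at least one. Fix a seed whose average success probability is at least $p$.

Let $N=\lceil n/r\rceil$ and $K=\lfloor(1-\eta)d/r\rfloor\ge5$. Let $X_t\in\mathbb R^{r\times d}$ be the $t$-th feature block and $S_t$ the state after it. Pad the stream at both ends with unused Gaussian samples. Take $S_t$ constant for $t\le0$, and $S_t=S_N$ for $t\ge N$. Let $B=(B_1,\dots,B_K)$ consist of $r\times d$ standard Gaussian matrices, independent of everything else.

**From now on, all expectations and entropies are conditional on success.** The conditional law has density at most $1/p$, and so relative entropy at most $\ln(1/p)$, with respect to the original law. Under it, $B$ is still independent and Gaussian. For any finite collection $\mathbf X$ of blocks,
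$$\begin{gathered}
h(w\mid S_t,\mathbf X)\ge-h_0,\qquad h(\mathbf X\mid w,S_t)\ge-h_0,\qquad h_0:=M\ln2+\ln(1/p),\\
\mathbb E\|X_t\|_F^2\le r\kappa d/p,\qquad I(w,S_t;X_{t+1},\dots,X_{t+K})\le\ln(1/p).
\end{gathered}\tag{4}$$
The entropy bounds hold because the original densities are at most one and $H(S_t)\le M\ln2$. The information bound holds because future blocks were originally independent of $(w,S_t)$.

Define
$$g_m(t)=h(S_t,B;B_1,\dots,B_m),\qquad c_m(t)=2d-g_m(t)\ge0,$$
and the potential
$$\Phi(t)=r\sum_{m=1}^{K-1}\sum_{a=0}^{m-1}c_m(t-a).$$
Its increments are
$$\Phi(t)-\Phi(t-1)=r\sum_{m=1}^{K-1}\big[g_m(t-m)-g_m(t)\big]. \tag{5}$$

**Step 2: An array between used and fresh blocks.** Fix $t$. Let $\mathbf X_i=(X_{t-i+1},\dots,X_t)$ be the last $i$ blocks. For $i,j\ge0$ with $i+j\le K$, let $A_{ij}$ stack $\mathbf X_i$ and $B_1,\dots,B_j$. It has full row rank almost surely. Put
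$$V_{ij}=\ker A_{ij},\qquad e(i,j)=h(S_t,B,\mathbf X_i;A_{ij}).$$
Then $e(0,m)=g_m(t)$. We claim that for $1\le i+j\le K-1$,
$$e(i,j)\ge g_{i+j}(t-i)-\lambda,\qquad\lambda:=C(d\Lambda+\ln M). \tag{6}$$

Indeed, $S_t$ is a function of $(S_{t-i},\mathbf X_i,\mathbf X_iw)$, so $e(i,j)\ge h(S_{t-i},B,\mathbf X_i;A_{ij})$. Lemma 5 replaces $A_{ij}$ with new Gaussian rows, at a cost of $C(d+\ln(2+h_0))$. We may then remove $(B,\mathbf X_i)$ from the conditioning, at a cost of at most $\ln(1/p)$ by (4). This proves (6).

**Step 3: One exchange.** Let $i+j\le K-2$ and $X=X_{t-i}$. Then $k:=\dim V_{ij}\ge\eta d+2r\ge3r$. Decompose $V_{ij}$ orthogonally as
$$V_{ij}=\big(V_{ij}\ominus V_{i,j+1}\big)\oplus\big(V_{i,j+1}\ominus V_{i+1,j+1}\big)\oplus V_{i+1,j+1}.$$
Let $v=(\xi,\zeta,z)$ be orthonormal coordinates of the projection of $w$ onto these three spaces. Let $G_j$ and $G'$ be the $r\times r$ matrices of $X$ on the first two. The matrix $X$ vanishes on the third, and $G'$ is almost surely invertible. Set
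$$\Theta=(G')^{-1}G_j,\qquad\mathcal G=\sigma\big(S_t,B,\mathbf X_i,A_{ij}w,X|_{V_{i,j+1}}\big),\qquad\mathcal H=\sigma\big(S_t,B,\mathbf X_{i+1},A_{i+1,j}w\big).$$
We choose the first basis as a function of $(B,\mathbf X_i)$, and the other two $\mathcal G$-measurably. Then $G'$ is $\mathcal G$-measurable and $\mathcal G\subset\mathcal H$. Both $\Theta$ and $\zeta+\Theta\xi$ are $\mathcal H$-measurable, so Lemma 6 applies. We evaluate its terms.

The coordinates $(\xi,z)$ parametrize $w+V_{i+1,j}$ with volume element $J=\det(I+\Theta^\top\Theta)^{1/2}$. Fixing $\xi$ as well leaves $w+V_{i+1,j+1}$. Thus
$$h(\xi,z\mid\mathcal H)=e(i+1,j)-\mathbb E\ln J,\qquad h(z\mid\xi,\mathcal H)=e(i+1,j+1),\qquad h(v\mid\mathcal G)\le e(i,j).$$

The factor $J$ depends only on the angles between the row space of $X|_{V_{ij}}$ and $V_{i,j+1}$. The latter is a uniform subspace of $V_{ij}$, independently of $X$. So $J$ has the same law as when $X$ is Gaussian. Since $J^2=\det(G_jG_j^\top+G'G'^\top)/\det(G'G'^\top)$, (2) and $k\ge3r$ give
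$$\mathbb E\ln J=\tfrac12\sum_{a=0}^{r-1}\big(\mathbb E\ln\chi^2_{k-a}-\mathbb E\ln\chi^2_{k-r-a}\big)\le r.$$

Finally, $|\det G'|^2\le(\|X\|_F^2/r)^r$. By Jensen's inequality and (4),
$$h(\Theta\mid v,\mathcal G)=h(G_j\mid w,\mathcal G)-r\,\mathbb E\ln|\det G'|\ge h(G_j\mid w,\mathcal G)-\tfrac{r^2}{2}\ln\tfrac{\kappa d}{p}.$$
Substituting these facts into Lemma 6 yields
$$r\big[2e(i+1,j)-e(i+1,j+1)-e(i,j)\big]\le-h\big(G_j\mid w,S_t,B,\mathbf X_i,X|_{V_{i,j+1}}\big)+Cr^2\Lambda. \tag{7}$$

**Step 4: The memory is charged once.** Fix $i$. Given $(B,\mathbf X_i)$, the block $X=X_{t-i}$ splits into the orthogonal pieces
$$X|_{V_{i,K-1-i}},\quad G_{K-2-i},\ \dots,\ G_0,\quad X|_{V_{i0}^\perp}.$$
In this order, the entropies in (7) are exactly the middle terms of the chain rule for $h(X\mid w,S_t,B,\mathbf X_i)$. Each outer piece has at most $rd$ coordinates and second moment at most $r\kappa d/p$. Its entropy is therefore at most $\frac{rd}2\ln(2\pi e\kappa/p)$.

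Summed over $j$, the right side of (7) is thus at most $-h(X_{t-i}\mid w,S_t,\mathbf X_i)+Crd\Lambda$. Summing over $i$, a second use of the chain rule and (4) give
$$r\sum_{i+j\le K-2}\big[2e(i+1,j)-e(i+1,j+1)-e(i,j)\big]\le M\ln2+Cd^2\Lambda. \tag{8}$$

**Step 5: Telescoping.** Let $\delta(i,j)=e(i,j)-e(i,j+1)$. The summand in (8) equals
$$\big[e(i+1,j)-e(i,j+1)\big]+\big[\delta(i+1,j)-\delta(i,j)\big].$$
The first bracket telescopes along antidiagonals, and the second in $i$. The sum in (8) is therefore
$$\sum_{m=1}^{K-1}\big[e(m,0)-e(0,m)\big]+\sum_{i=1}^{K-1}\delta(i,K-1-i)-\big[e(0,0)-e(0,K-1)\big]. \tag{9}$$
The last bracket is at most $2d$ by (3).

The quantity $\delta(i,j)$ is the conditional entropy of the first $r$ coordinates of $w$ in an independent uniform orthonormal basis of $V_{ij}$. By symmetry of the basis, successive chain-rule terms are nonincreasing. Hence $\delta(i,j)\ge r\,e(i,j)/\dim V_{ij}$. Using (6) and $\dim V_{ij}\ge\eta d$,
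$$\delta(i,K-1-i)\ge-\frac r{\eta d}\big(c_{K-1}(t-i)+\lambda\big).$$
Apply (6) also to $e(m,0)$, and use $rK\le d$ and $r\le\eta d$. Then (5), (8) and (9) give
$$\Phi(t)-\Phi(t-1)\le M\ln2+Cd^2\Lambda+Cd\ln M+\frac{r^2}{\eta d}\sum_{i=1}^{K-1}c_{K-1}(t-i). \tag{10}$$

**Step 6: Reaching the target.** Put $\ell=L\ln2$ and $\Phi_\star=r^2(K^3-K)\ell/6$. Since we conditioned on success, $w$ lies within $\epsilon\sqrt d$ of a function of $S_N$. By (2), for $t\ge N$,
$$c_m(t)\ge(d-mr)\ell\ge(K-m)r\ell.$$
Hence $\Phi(N+K)\ge\Phi_\star$. Let $t_\star\le N+K$ be the first nonnegative time at which $\Phi\ge\Phi_\star$. Note that $\Phi$ is constant for $t\le0$.

We bound the last term of (10) for $1\le t\le t_\star$. By (3), $c_m\ge\max(c_{K-1}-2d,0)$ for $m\le K-1$. Each lag $a<\lfloor K/2\rfloor$ occurs in $\Phi$ for at least $K/2$ values of $m$. So, for $s<t_\star$,
$$\sum_{a<\lfloor K/2\rfloor}c_{K-1}(s-a)\le\frac{2\Phi_\star}{rK}+Kd.$$
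Two such windows cover the times $t-1,\dots,t-K+1$. The last term of (10) is therefore at most
$$\frac{r^2}{\eta d}\big(rK^2\ell+2Kd\big)\le\frac{rd\ell}{\eta}+2d^2.$$

Up to time $t_\star$, every increment of $\Phi$ is thus at most
$$\Delta:=M\ln2+rd\ell/\eta+Cd^2\Lambda+Cd\ln M.$$
At time zero the state is constant and $h(w)\ge-\ln(1/p)$. So $c_m(0)\le4d+\ln(1/p)$, which gives $r\Phi(0)\le d\Delta$. It follows that
$$r\Phi_\star\le d\Delta+r(N+K)\Delta\le(n+3d)\Delta.$$
Finally, $r^3(K^3-K)\ge(1-\eta)(1-2\eta)(1-3\eta)d^3\ge(1-6\eta)d^3$. Dividing by $\ln2$ completes the proof. ∎

*Derivation of the simplified statement.* The claim is trivial when $M\ge d^2L$. Otherwise, fix $\eta$ and take $r=\lfloor\eta^2M/(dL)\rfloor$. By (1), $1\le r\le\eta d$ for large $d$. We have $rdL/\eta\le\eta M$ and $\Lambda\le\ln\frac{4\kappa L}{p\eta^2}$, so the second factor on the left is at most $(1+\eta+o(1))M$. Let $d\to\infty$ and then $\eta\to0$. For tasks of size $o(M/(dL))$, round $r$ down to a multiple of the task size.

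## B Proofs for Section 4

### B.1 Auxiliary Lemma

**Lemma 7 (Cost of an orientation).** *Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. There is a set $\mathcal N$ of orthogonal matrices with*
$$|\mathcal N|\le e^{Cd^2}\prod_{i<j}\sigma_i/\sigma_j$$
*such that every orthogonal $U'$ satisfies $U'D\mathbb B\subset2UD\mathbb B$ for some $U\in\mathcal N$.*

*Proof.* Let $\mathcal O=\{Z\in\mathbb R^{d\times d}:\|Z-I\|\le1/3\}$. Choose a maximal $\mathcal N$ for which the sets $UD\mathcal O$ are disjoint. For any $U'$, maximality gives $U'DZ'=UDZ$ for some $U\in\mathcal N$ and $Z,Z'\in\mathcal O$. Since $\|Z(Z')^{-1}\|\le2$, the inclusion follows.

We count by volume. Under Lebesgue measure on $\mathbb R^{d\times d}$, the ordered singular values have density $a_d\prod_{i<j}(s_i^2-s_j^2)$ for a constant $a_d$ (Muirhead, 1982). By Jensen's inequality, the operator-norm unit ball has volume
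$$\frac{a_d}{d!}\int_{[0,1]^d}\prod_{i<j}|s_i^2-s_j^2|\,ds\ge a_de^{-Cd^2}.$$
Each set $UD\mathcal O$ therefore has volume at least $a_de^{-Cd^2}\prod_i\sigma_i^d$.

Every matrix in these sets has $s_i\le4\sigma_i/3$ for all $i$. Their union thus has volume at most $a_d\prod_i(4\sigma_i/3)^{2(d-i)+1}$. Dividing the two bounds and using $\prod_i\sigma_i^{d+1-2i}=\prod_{i<j}\sigma_i/\sigma_j$ proves the lemma. ∎

### B.2 Proof of Theorem 2

**Full Theorem 2.** *Fix $T\ge2$, and assume (1) and standard Gaussian features. For large $d$, Algorithm 1 can be run with $M$ bits. It succeeds with probability $1-o(1)$, uniformly over $w\in\mathbb B$, and reads at most*
$$(1+o(1))\Big(1+\frac{16}T\Big)^2\Big(\frac{d^3L}{6M}+d\Big)$$
*samples.*

*Proof.* By (1), $R\to\infty$. We will use $\sigma_{i+b}=\sigma_i/q$ and $\sigma_d\ge q\tau$. The latter shows that the invariant $w-c\in\rho UD\mathbb B$ holds initially.

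**Sample count.** The number of rounds is at most
$$\frac{L+TR}{R-\log_2(C_0T^3)}+1\le(1+o(1))\Big(\frac{(T+16)d^2L}{6M}+T+1\Big).$$
Multiplying by $b'=(1+o(1))(1+1/T)d/T$ gives the stated bound. By (1), there are $O(d)$ rounds.

**A good event.** Let $X$ be the unrounded batch of a round. It is independent of $U$. We use two standard facts:

- The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).
- An $m\times k$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt m+\sqrt k+s)$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5).

The rounding errors are independent and symmetric, and $\sqrt{b'}-\sqrt b\ge\sqrt b/(3T)$. So, except with probability exponentially small in $d$,
$$\|X\|\le3\sqrt d,\qquad\|\tilde X-X\|\le C\tau\sqrt d,\qquad s_{\min}(XU_1)\ge\sqrt b/(6T).$$
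By a union bound, these hold in every round with probability $1-o(1)$. Since $\tau\to0$, they imply for large $d$ that $\tilde XU_1$ has full column rank and
$$\|\tilde X\|\le4\sqrt d,\qquad\|(\tilde XU_1)^+\|\le12T^{3/2}/\sqrt d,\qquad\|W\|\le CT^{3/2}.$$

**The invariant is preserved.** Suppose $w-c\in\rho UD\mathbb B$. Then $\|w-c\|\le\rho$, so $\|\tilde y-\tilde X(w-c)\|\le C\tau\rho\sqrt d$. The minimizer $v$ fits at least as well. Hence $u=w-c-v$ satisfies
$$u\in2\rho\,UD\mathbb B,\qquad\|\tilde Xu\|\le C\tau\rho\sqrt d.$$

Put $u_2=U_2^\top u$ and $\zeta=(\tilde XU_1)^+\tilde Xu$. Then $\zeta=U_1^\top u+(\tilde XU_1)^+\tilde XU_2u_2$, so
$$u=W\begin{pmatrix}u_2\\ \zeta\end{pmatrix},\qquad\Big\|D^{-1}\begin{pmatrix}u_2\\ \zeta\end{pmatrix}\Big\|\le\frac{2\rho}q+\frac{\|\zeta\|}{q\tau}\le CT^{3/2}\frac\rho q.$$

The $i$-th singular value of $WD$ is at most $\|W\|\sigma_i$. Its ordered left singular basis $U'$ therefore satisfies $WD\mathbb B\subset\|W\|\,U'D\mathbb B$. For the codeword $U_{\rm new}$ of $U'$, we obtain
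$$u\in CT^3(\rho/q)\,U_{\rm new}D\mathbb B.$$
Rounding the center moves it by at most $\epsilon\tau\le\rho\sigma_d/q$. This displacement lies in $(\rho/q)U_{\rm new}D\mathbb B$. The invariant is thus preserved for a large enough absolute constant $C_0$. At termination, $\|w-c\|\le\rho\le\epsilon$.

**Memory.** The radius $\rho$ is a function of time and need not be stored. On the good event, the state has four parts.

- *Orientation.* By Lemma 7, its length in bits is at most
$$R\sum_{i<j}\Big(\frac{j-i}b+1\Big)+Cd^2\le Rd^2\Big(\frac T6+\frac12\Big)+Cd^2.$$
- *Buffered features.* With unread rows set to zero, $\tilde X/\tau$ is an integer point of norm at most $4\sqrt{b'd}/\tau$ in dimension $b'd$. By (2), there are at most $(C/\tau)^{b'd}$ such points. Since $b'\le2d/T$ for large $d$, this takes at most $2Rd^2+Cd^2$ bits.
- *Buffered residuals.* These take $O(b'(TR+\log d))=o(M)$ bits.
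- *Center.* It has norm at most $1+q^T$, so it takes $O(d(L+TR+\log d))=o(M)$ bits.

If any stored quantity leaves its range, the learner enters a single failure state. The total is at most
$$\frac{(T+15)Rd^2}6+o(M)\le\frac{T+15}{T+16}M+o(M),$$
which is below $M$ for large $d$. ∎

Letting $T\to\infty$ sufficiently slowly gives Simplified Theorem 2. Together with Theorem 1, this proves Corollary 3.
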